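# A short proof of the pseudo-polynomial reduction from chance-constrained to ordinary binary knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order cone-constrained binary knapsack problem, which arises from chance constraints on independent random weights. Ryu and Park proved that, for integer data, it can be solved in pseudo-polynomial time by repeatedly solving ordinary binary knapsack problems. Their proof refines a polyhedral approximation of an ellipsoid until no infeasible binary vector remains.

We prove this theorem from one fact: the product of two consecutive integers is nonnegative. It shows directly that the feasible set is a union of at most $\lceil\sqrt V\rceil/2+1$ ordinary knapsack sets, where $V$ is the scaled total variance. No approximation or error estimate is needed. For $n$ items, the running time bound improves by a factor of $n^{1.5}$, and the number of sets is best possible in the worst case.

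**Keywords** Chance-constrained binary knapsack problem · Second-order cone constraint · Pseudo-polynomial time algorithm · Disjunctive reformulation

## 1 Introduction

In the binary knapsack problem (BKP), each item $j\in N:=\{1,\dots,n\}$ has a profit $p_j$ and a weight, and one seeks a most profitable set of items whose total weight is at most a capacity $b$. The book of Kellerer et al. [9] covers the problem and its pseudo-polynomial time algorithms.

When the weights are random, a chance constraint asks that the capacity be respected with a prescribed probability. Suppose that the weights are independent, with means $\hat a_j$ and standard deviations $\sigma_j$. Several standard models then lead to the second-order cone (SOC)-constrained BKP

$$
\begin{aligned}
\textbf{(SOCKP)}\quad \text{maximize}\quad&\sum_{j\in N}p_jx_j\\
\text{subject to}\quad&\sum_{j\in N}\hat a_jx_j+\Omega\sqrt{\sum_{j\in N}\sigma_j^2x_j^2}\le b,\\
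&x\in\{0,1\}^n,
\end{aligned}
$$

in which all data are nonnegative. We write $V:=\Omega^2\sum_{j\in N}\sigma_j^2$.

Goyal and Ravi [7] gave a polynomial-time approximation scheme for this problem. Han et al. [8] viewed it as a robust BKP with an ellipsoidal uncertainty set and obtained nearly feasible solutions by replacing the ellipsoid with a polytope. Yang and Chakraborty [13] solved it exactly through a sequence of ordinary BKPs chosen adaptively in the variance–mean plane.

Ryu and Park [12, Theorem 2] proved the result that concerns us: for integer data, a pseudo-polynomial time subroutine for the ordinary BKP yields a pseudo-polynomial time exact algorithm for **(SOCKP)**. They solve $O(n^{1.5}\sqrt V)$ ordinary BKPs and obtain the running time

$$
O\big(n^{2.5}\sqrt V\,U\big),\tag{1}
$$

where $U$ bounds the optimal value. Their proof approximates the ellipsoid using $n$ piecewise linear functions and estimates the error. It then expresses the approximate constraint through a continuous knapsack problem and decomposes the resulting feasible set. Finally, it shows that a sufficiently small error excludes every infeasible binary vector.

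Two short known arguments give weaker conclusions. The first is the dynamic program for the multidimensional knapsack problem, which De [6, Appendix A] uses for stochastic knapsack problems. Run on all pairs of total mean and total variance, it shows that some pseudo-polynomial time algorithm exists. However, it is not a reduction to the ordinary BKP, and its table of order $nbV$ does not give (1).

The second replaces the square root by its tangents. Bertsimas and Sim [2] did this for uncertain objectives, and Kim and Lee [10, Proposition 6] did it for a continuous relaxation of **(SOCKP)**. Taking one tangent for each possible total variance gives up to $V+1$ BKPs, generally with irrational coefficients and with a separate case for zero variance. This count is linear in $V$, so it does not give (1) either.

Our proof is a discrete form of the tangent argument, and [10, 12, 13] are the closest earlier works. We parametrize by the unused capacity $s$, which is an integer, and use chords of the parabola $s^2$ through consecutive integers. The underlying inequality $(s-k)(s-k-1)\ge0$ is well known in quadratic integer programming [3, 4]. Our contribution is to observe that it alone proves the theorem of Ryu and Park, including (1), with integer coefficients and no exceptional case.

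Section 2 recalls the models and fixes notation. Sections 3 and 4 contain the whole proof. Section 5 adds two complements that the proof does not use: a matching lower bound, and a short treatment of the auxiliary decomposition theorem of [12]. Section 6 concludes.

## 2 From chance constraints to the second-order cone constraint

Let $1/2\le\rho<1$, and consider the constraint $\mathrm{Prob}\{a'x\le b\}\ge\rho$ on the random weight vector $a$. For independent normal weights, it is equivalent to the constraint of **(SOCKP)** with $\Omega=\Phi^{-1}(\rho)$, where $\Phi$ is the standard normal distribution function. If it is imposed for all distributions with mean $\hat a$ and covariance matrix $\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$, the same holds with $\Omega=\sqrt{\rho/(1-\rho)}$ [5]. These facts serve only as motivation.

Unless stated otherwise, $p_j$, $\hat a_j$ and $b$ are nonnegative integers. Put $v_j:=\Omega^2\sigma_j^2$, so that $V=\sum_{j\in N}v_j$. Since $x_j^2=x_j$ for binary $x_j$, the feasible set of **(SOCKP)** is

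$$
X:=\big\{x\in\{0,1\}^n \;\big|\; \sqrt{v'x}\le b-\hat a'x\big\}.
$$

We also define

$$
K:=\min\{b,\lceil\sqrt V\rceil\},\qquad E:=\{k\in\mathbb Z \mid 0\le k\le K,\ k\text{ even}\}.
$$

## 3 Decomposition of the second-order cone constraint via chords

For an integer $k\ge0$, the line through $(k,k^2)$ and $(k+1,(k+1)^2)$ is the graph of the increasing function

$$
h_k(s):=(2k+1)s-k(k+1)=s^2-(s-k)(s-k-1).\tag{2}
$$

Let $X_k$ be the set of binary vectors satisfying $v'x\le h_k(b-\hat a'x)$. Collecting terms shows that this is an ordinary knapsack set:

$$
X_k=\Big\{x\in\{0,1\}^n \;\Big|\; \sum_{j\in N}\big((2k+1)\hat a_j+v_j\big)x_j\le(2k+1)b-k(k+1)\Big\}.\tag{3}
$$

**Theorem 1** *For any real $v_1,\dots,v_n\ge0$, we have $X=\bigcup_{k\in E}X_k$.*

*Proof* Fix $x\in\{0,1\}^n$, and let $s$ be the integer $b-\hat a'x$.

Suppose that $x\in X_k$. The product of two consecutive integers is nonnegative, so (2) gives

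$$
0\le v'x\le h_k(s)\le s^2 .
$$

Since $h_k$ is negative at negative arguments, $s\ge0$. Hence $\sqrt{v'x}\le s$, that is, $x\in X$.

Conversely, suppose that $x\in X$, and put $t:=\lceil\sqrt{v'x}\rceil\le\lceil\sqrt V\rceil$. Since $s$ is an integer, $t\le s\le b$, and so $0\le t\le K$. Let $k$ be the even one of $t-1$ and $t$. Then $k\in E$, and by (2) and monotonicity,

$$
v'x\le t^2=h_k(t)\le h_k(s).
$$

Hence $x\in X_k$. ∎

## 4 An exact algorithm based on ordinary binary knapsack problems

Theorem 1 leads to the following procedure.

**Algorithm 1** Exact algorithm for **(SOCKP)**

1. For each $k\in E$, solve the ordinary BKP $\max\{p'x\mid x\in X_k\}$.
2. Return a solution of largest profit among those found.

We use one standard result for the explicit time bound. Consider an ordinary BKP with $n$ items, nonnegative integer profits, and nonnegative weights and capacity. Given an integer upper bound $U\ge1$ on its optimal value, dynamic programming by profits finds an optimal solution in $O(nU)$ arithmetic operations [9].

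**Theorem 2** *Suppose that all $v_j$ are integers, as is the case when all coefficients of **(SOCKP)** are integers. Algorithm 1 finds an optimal solution to **(SOCKP)** by solving $\lfloor K/2\rfloor+1$ ordinary BKPs. With any pseudo-polynomial time subroutine for the BKP, it runs in pseudo-polynomial time. With dynamic programming by profits, it takes*

$$
O\big(n(K+1)U\big)
$$

*arithmetic operations, where $U\ge1$ is any given integer upper bound on the optimal value of **(SOCKP)**.*

*Proof* Correctness follows from Theorem 1, and $|E|=\lfloor K/2\rfloor+1\le b+1$. Each BKP (3) has $n$ items and the original profits. Since $k\le b$, its weights are nonnegative integers at most $(2b+1)\max_j\hat a_j+V$, and its integer capacity satisfies $0\le h_k(k)\le h_k(b)\le b^2$. Thus the number of subproblems and all their coefficients are polynomially bounded in $n$ and the numerical values of the data. Finally, $X_k\subseteq X$, so $U$ bounds the optimal value of every subproblem. ∎

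If $V=0$, Algorithm 1 solves just the nominal BKP. Otherwise $K+1=O(\sqrt V)$, so it solves $O(\sqrt V)$ BKPs in $O(n\sqrt V\,U)$ operations. Both bounds improve those of [12] by a factor of $n^{1.5}$.

Finite decimal data are handled by scaling, as in [12]. Multiplying the SOC constraint by a suitable power of ten makes $b$, all $\hat a_j$ and all $\Omega\sigma_j$ integers, and Theorem 2 applies to the scaled instance.

In fact, Theorem 1 needs only $\hat a$ and $b$ to be integral. If the $v_j$ are rational, we may clear denominators in (3) without changing the number of subproblems. For example, the distributionally robust model with rational $\rho$ and rational variances is solved without rounding, even when $\Omega=\sqrt{\rho/(1-\rho)}$ is irrational.

## 5 Further results on unions of knapsack sets

We first show that the number of sets in Theorem 1 cannot be reduced as a function of $K$. The exchange argument is a standard way of bounding the number of inequalities needed to represent a Boolean function; see Zuev and Trishin [14].

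**Proposition 1** *For every integer $K\ge1$, there is an integer instance with $b=\sqrt V=K$ whose feasible set is not a union of fewer than $\lfloor K/2\rfloor+1$ sets of the form $\{x\in\{0,1\}^n\mid w'x\le c\}$.*

*Proof* Let $\Omega=1$ and $b=K$. Take $K$ items with $(\hat a_j,\sigma_j)=(1,0)$ and $K^2$ items with $(\hat a_j,\sigma_j)=(0,1)$. For $t\in E$, let $x^t$ select the first $K-t$ items of the first kind and the first $t^2$ items of the second kind. Then $x^t\in X$.

For $t<u$ in $E$, the vectors $x^t$ and $x^u$ differ on an even number of items of each kind. Let $y$ select their common items and half of the differing items of each kind, and let $\bar y:=x^t+x^u-y$. Both $y$ and $\bar y$ are binary, with unused capacity $(t+u)/2$ and total variance

$$
\frac{t^2+u^2}{2}>\Big(\frac{t+u}{2}\Big)^2 .
$$

So neither lies in $X$. But any linear inequality satisfied by both $x^t$ and $x^u$ is satisfied by $y$ or $\bar y$. Therefore a subset of $X$ of the stated form contains at most one of the $|E|$ vectors $x^t$. ∎

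Next we consider the auxiliary decomposition [12, Theorem 1]. Our proof bypasses it, but Ryu and Park also use it to compute upper and lower bounds. It follows from the duality argument of Bertsimas and Sim [1], which Poss [11] extended to uncertainty sets defined by knapsack constraints. We claim no novelty for that argument, and include it also to correct an index range.

Fix an integer $m\ge1$ and a real $\Delta>0$. Give each item $j$ a total of $m$ segments, each of value $\Omega\sigma_j/m$, with sizes $1,3,\dots,2m-1$. Let segment $l\in\{1,\dots,nm\}$ have value $d_l$, size $f_l$ and item $j(l)$. Number the segments so that $\theta_l:=d_l/f_l$ is nonincreasing, and put $\theta_{nm+1}:=0$. Define

$$
\begin{aligned}
\beta(x)&:=\max\Big\{\sum_l d_lx_{j(l)}z_l \;\Big|\; \sum_l f_lz_l\le\Delta,\ z\in[0,1]^{nm}\Big\},\\
G(x,\theta)&:=\theta\Delta+\sum_l\max\{d_l-\theta f_l,0\}\,x_{j(l)} .
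\end{aligned}
$$

Let $B$ and $B_l$ be the sets of binary vectors with $\hat a'x+\beta(x)\le b$ and $\hat a'x+G(x,\theta_l)\le b$, respectively. These are the sets of the same names in [12], where $\Delta=m^2$ or $\Delta=m^2+n/4$. Let $\hat l$ be the least $l$ with $f_1+\dots+f_l\ge\Delta$, or $nm+1$ if there is none.

**Proposition 2** *We have $B=\bigcup_{l=\hat l}^{nm+1}B_l$. If $\Delta=m^2$, the index $nm$ may be omitted.*

*Proof* For binary $x$, any $\theta\ge0$ and any $z$ feasible in the definition of $\beta(x)$,

$$
\sum_l d_lx_{j(l)}z_l=\theta\sum_l f_lx_{j(l)}z_l+\sum_l(d_l-\theta f_l)x_{j(l)}z_l\le G(x,\theta).\tag{4}
$$

Hence every $B_l$ is contained in $B$.

Now let $x\in B$. Starting from $z=0$, raise the variables $z_l$ with $x_{j(l)}=1$ to one in increasing order of $l$, stopping as soon as the budget $\Delta$ is exhausted. Let $l^*$ be the index at which this happens, or $nm+1$ if it never does. Then $l^*\ge\hat l$.

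For this $z$ and $\theta=\theta_{l^*}$, inequality (4) is tight. Indeed, either the budget is exhausted or $\theta=0$. Moreover, a segment of a selected item has $z_l=1$ if $\theta_l>\theta$, and $z_l=0$ if $\theta_l<\theta$. Thus $\beta(x)=G(x,\theta_{l^*})$ and $x\in B_{l^*}$.

Finally, let $\Delta=m^2$ and $l^*=nm$. The segment sizes of each item sum to $m^2$, so any selected item other than $j(nm)$ would have exhausted the budget earlier. Hence $x$ selects only $j(nm)$. All its segments fit, so $\beta(x)=G(x,0)$ and $x\in B_{nm+1}$. ∎

The statement in [12] omits the index $nm$ for both values of $\Delta$, but this index can be necessary when $\Delta=m^2+n/4$. Take

$$
n=3,\quad m=1,\quad \Delta=7/4,\quad \Omega=1,\quad \sigma=(12,8,4),\quad \hat a=(1,1,1),\quad b=17 .
$$

Then $\hat l=2$. For $x=(1,0,1)$ we have $\beta(x)=15$, $G(x,\theta_2)=18$ and $G(x,\theta_4)=16$. So $x$ lies in $B$ but not in $B_2\cup B_4$. The exact algorithm of [12] uses only $\Delta=m^2$ and is unaffected.

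## 6 Conclusion

When the mean weights and the capacity are integers, the parabola defining the SOC constraint matters only at integer arguments, where it is the upper envelope of the lines $h_k$. This expresses the feasible set of **(SOCKP)** as a union of $\lfloor K/2\rfloor+1$ explicit knapsack sets. The theorem of Ryu and Park follows, with a smaller running time bound.

Proposition 1 concerns descriptions of the whole feasible set. It leaves open how many BKPs are needed when they may be chosen adaptively for a given objective. Correlated weights are another natural direction, since the total variance is then no longer linear in $x$.
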